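\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wsep}{w_{\mathrm{sep}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{The Optimal Exponent for Detecting Mutual Excitations in Non-Stationary Hawkes Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long a sparse, non-stationary, $n$-variate Hawkes process must be observed in order to learn its network of mutual excitations. Mossel and Sridhar proved that time $T=\log^{100} n$ is enough to recover the undirected dependency graph. We show that the optimal exponent in their model is $11/4$. For every $\gamma>11/4$, an efficient algorithm estimates all mutual excitation weights, and hence recovers the directed graph, from an observation of length $\log^\gamma n$. For each pair of nodes it uses only the binned counts at those two nodes. For every $\gamma<11/4$, no estimator recovers even the undirected graph from the exact event times at all nodes.
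\end{abstract}

\section{Introduction}

In epidemics, earthquake sequences and financial markets, an event at one site raises the chance of further events elsewhere. The multivariate Hawkes process \cite{hawkes} models this by adding a decaying contribution from each past event to a baseline rate. A basic statistical task is to find out which sites excite which. The task is harder when the environment changes over time, because sites that respond to the same changes can appear to excite each other.

Mossel and Sridhar \cite{ms} introduced a general model for this situation, in which both the baseline rates and the delay kernels are unknown and vary with time. They showed that the undirected dependency graph on $n$ nodes can be learned in time $T=\log^{100}n$. For stationary, weakly coupled processes, the optimal time is now known to be of order $\log n$ \cite{link}. It is natural to ask whether non-stationarity has any real cost.

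\emph{Contributions.} We show that it does, and we determine the cost: the minimax observation time in the model of \cite{ms} is
\[
T=(\log n)^{11/4+o(1)}.
\]
Our upper bound needs no additional assumptions. It also gives the direction and the weight of every edge, which addresses the problem of weight estimation raised in \cite{ms}.

The exponent has the following informal explanation. The model allows a few early events to have a lasting effect, so some of the $n$ nodes may run at a rate $\Lambda\approx\log n$ throughout the observation. If two such nodes excite each other equally, their lead-lag signal cancels, except for fluctuations of size $\sqrt\Lambda$. At time lag $h$, a changing environment can create a false signal of size $\Lambda^2h^2$. One must therefore use lags $h\lesssim\Lambda^{-3/4}$, where the noise has variance $\Lambda^2/(hT)$. A test with constant error then takes time $\Lambda^{7/4}$, and testing all pairs costs another factor of $\log n$.

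Our algorithm achieves the second-order bias $\Lambda^2h^2$ by measuring the signed area of a triangle formed by three consecutive count vectors. Our lower bound constructs random environments that hide an edge of constant weight.

\emph{Related work.} The closest work is \cite{ms}. We take from it the model, the use of antisymmetric short-lag statistics to measure $w_{ji}\lambda_i-w_{ij}\lambda_j$, and the observation that a gap between self-excitation and mutual excitation resolves cancellations in this quantity. Linkerh\"agner et al.\ \cite{link} prove matching bounds of order $\log n$ for stationary, weakly coupled, fully observed processes with a known exponential kernel. Earlier finite-sample guarantees, such as \cite{hansen,cai}, require shift-invariant kernels. Pairwise short-window tests for spiking networks appear in \cite{desantis}. We know of no earlier super-logarithmic lower bound for the model of \cite{ms}.

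A random environment can reproduce the second-order statistics of a Hawkes process, as already noted in \cite{hawkes}. Jung and Lee \cite{jung} give multivariate examples and show that third-order statistics can separate the two mechanisms. Our lower bound has to cancel the third-order information as well, and it controls the full law of the data.

Several of our tools are adapted from elsewhere. Signed areas are an established measure of lead-lag relations \cite{giusti}. Truncating a statistic to obtain exponential bounds from two moments follows Catoni \cite{catoni}. Lower bounds based on correlated perturbations of nuisance functions appear in \cite{robins}. Lemma~\ref{lem:max} is a time-varying analogue of known exponential moment bounds; see \cite{leblanc}.

\emph{Notation.} We write $[n]=\{1,\dots,n\}$. The natural filtration is $\{\cF_t\}$, and $\E_t,\Var_t,\Cov_t$ are conditional on $\cF_t$. Constants $c,C>0$ do not depend on $n$ and may change from line to line. Inequalities between vectors or matrices are entrywise.

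Each proof has a large parameter $\Lambda$. For a random variable $X$ and a number $a>0$, we write $X\prec a$, or $X=O_\prec(a)$, if
\[
(\E|X|^p)^{1/p}\le C_{p,\rho}\,\Lambda^{\rho}a\qquad\text{for all }p\ge1,\ \rho>0,
\]
uniformly in all indices. This is a moment version of the stochastic domination used in random matrix theory. It is preserved by sums, integrals, products, conditional expectations, and maxima of $\Lambda^{O(1)}$ terms. If $X\prec a$, then $\p(|X|>\Lambda^\rho a)$ decays faster than any power of $\Lambda$. Hence, if also $0\le V\prec\Lambda^C$, then for every $\rho>0$,
\begin{equation}\label{eq:rule}
|X|V\le\Lambda^\rho aV+O_\prec(a\Lambda^{-10}).
\end{equation}

\emph{Organization.} Section~\ref{sec:model} states the model and the results. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} concludes. The supporting lemmas are proved in the Appendix.

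\section{Models and results}\label{sec:model}

\subsection{The multivariate Hawkes process}

Let $N_1,\dots,N_n$ be point processes on $[0,\infty)$ with rates
\[
\lambda_i(t)=\mu_i(t)+\sum_{j=1}^n w_{ij}\int_0^t\phi_{ij}(t,s)\,dN_j(s).
\]
The baselines $\mu_i$, the kernels $\phi_{ij}$ and the non-negative matrix $W=(w_{ij})$ are deterministic and unknown. We use the assumptions of \cite{ms}, with positive constants that do not depend on $n$.

\begin{assumption}[Baseline rates]\label{as:first}
$\mu_{\min}\le\mu_i(t)\le\mu_{\max}$.
\end{assumption}
\begin{assumption}[Delay kernels]
Each $\phi_{ij}(t,s)$ is continuous, non-negative, decreasing in $t$, and equal to $1$ at $t=s$.
\end{assumption}
\begin{assumption}[Stability]\label{as:stab}
$\int_0^t\phi_{ij}(t,s)\,ds\le\Phi$ and $\sum_jw_{ij}\int_0^t\phi_{ij}(t,s)\,ds\le1-\eta$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
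$|\mu_i'|\le L\mu_i$ and $|\partial_t\phi_{ij}|\le L\phi_{ij}$.
\end{assumption}
\begin{assumption}[Mutual excitations]\label{as:sep}
Every nonzero weight lies in $[w_{\min},w_{\max}]$, and $w_{ii}-w_{ij}\ge\wsep$ for $i\ne j$.
\end{assumption}
\begin{assumption}[Sparsity]\label{as:last}
Each row of $W$ has at most $d$ nonzero entries.
\end{assumption}

The bound $\mu_{\max}$ is not listed among the assumptions of \cite{ms}, but it is used throughout the lemmas and proofs there.

\subsection{The optimal observation time}

The dependency graph $G^*$ joins distinct nodes $i,j$ when $w_{ij}>0$ or $w_{ji}>0$. Theorem~1 of \cite{ms} recovers $G^*$ with probability $1-o(1)$ when $T=\log^{100}n$. Our first result shortens the time and strengthens the conclusion.

\begin{theorem}\label{thm:upper}
Let $\gamma>11/4$ and $T=\log^\gamma n$. There are a constant $c>0$ and estimators $\widehat w_{ij}$ such that, uniformly over processes satisfying Assumptions \ref{as:first}--\ref{as:last}, with probability $1-o(1)$,
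\[
\max_{i\ne j}|\widehat w_{ij}-w_{ij}|\le\log^{-c}n.
\]
Thresholding at $w_{\min}/2$ therefore recovers the directed graph, and with it $G^*$. The estimator $\widehat w_{ij}$ uses only binned counts of $N_i$ and $N_j$ on $[0,T]$, and it takes $\mathrm{poly}\log n$ arithmetic operations.
\end{theorem}

Our second result shows that the exponent cannot be lowered.

\begin{theorem}\label{thm:lower}
Let $\gamma<11/4$ and $T=\log^\gamma n$. Take
\[
\mu_{\min}=\mu_{\max}=1,\quad \Phi=L=d=2,\quad \eta=\tfrac12,\quad w_{\min}=\wsep=\tfrac1{16},\quad w_{\max}=\tfrac18 .
\]
For all large $n$ and every estimator $\widehat G$ based on all event times in $[0,T]$, some process satisfying Assumptions \ref{as:first}--\ref{as:last} has $\p(\widehat G=G^*)\le e^{-\sqrt n}$.
\end{theorem}

\section{Estimation algorithm}\label{sec:alg}

Fix distinct nodes $i,j$. Vectors in $\R^2$ are indexed by $\{i,j\}$ and are padded with zeros when they act on $\R^n$. We write $|\cdot|_1$ for the $\ell^1$ norm. The goal is to estimate
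\[
v^*:=(w_{ji},-w_{ij}).
\]
Let $\kappa\in(0,1/4]$, and let $\delta\in(0,1/2]$ be a small constant depending on $L,d,w_{\max},\wsep$. Set
\[
\Lambda=\log n,\qquad K=\lceil\Lambda^{3/4+\kappa}\rceil,\qquad h=\frac{\delta}{3K}.
\]
We cut $[0,T]$ into blocks of length $2\delta$ and compute the same statistics in each block. To describe them, shift time so that the block is $[-\delta,\delta]$, and put $t_k=3hk$ for $0\le k\le K$.

\subsection{Analysis of signed areas}

Split $(t_k,t_{k+1}]$ into three bins of length $h$. Let $\mathbf n_1,\mathbf n_2,\mathbf n_3\in\R^2$ be the counts of $(N_i,N_j)$ in these bins, and define
\begin{equation}\label{eq:area}
\Delta_k:=\det(\mathbf n_2-\mathbf n_1,\mathbf n_3-\mathbf n_2)
=\det(\mathbf n_1,\mathbf n_2)+\det(\mathbf n_2,\mathbf n_3)-\det(\mathbf n_1,\mathbf n_3).
\end{equation}
This is twice the signed area of the triangle with these three vertices. Each determinant on the right counts $i$-events followed by $j$-events, minus pairs in the opposite order. Excitation contributes about $h^2v^*\cdot\lambda$ to each of them, and so to $\Delta_k$. The middle expression shows that drift in the rates enters only through a product of two differences.

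For a candidate $v\in\R^2$, define the residual
\[
D_k:=\frac{3\Delta_k}{h}-v\cdot N(t_k,t_{k+1}].
\]
Its conditional mean is close to that of $(v^*-v)\cdot N(t_k,t_{k+1}]$.

\subsection{Testing a candidate}

The residuals of a wrong candidate may still average to zero. We therefore correlate them with the recent past. For $u\in\R^2$ with $|u|_1=1$, and for $|\alpha|\le w_{\max}$, let
\[
Y_k=u\cdot N(0,t_k],\qquad g_k=1-\frac kK,\qquad Z_k=g_kY_k+3h\alpha\sum_{l=k+1}^{K}g_l .
\]
If $u$ points along $v^*-v$ and $\alpha$ is chosen suitably, Assumption~\ref{as:sep} forces $\sum_kZ_kD_k$ to have a positive mean. The first half of the block provides the normalization
\[
\widehat m=1+|u_i|N_i(-\delta,0]+|u_j|N_j(-\delta,0].
\]
The statistic of the block is
\begin{equation}\label{eq:xi}
\xi(v,u,\alpha):=\frac1{\widehat m}\sum_{k=0}^{K-1}Z_kD_k-\Lambda^{-\kappa}Q,
\qquad Q:=1+\frac1{K\widehat m}\sum_{k=1}^KY_k^2 .
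\end{equation}
The penalty $\Lambda^{-\kappa}Q$ absorbs the bias when the candidate is correct.

\subsection{Algorithm description}

Let $\mathcal V$, $\mathcal U$ and $\mathcal A$ be $\Lambda^{-2}$-nets in the $\ell^1$ norm, each of size $\Lambda^{O(1)}$, of the sets $[0,w_{\max}]\times[-w_{\max},0]$, $\{|u|_1=1\}$ and $[-w_{\max},w_{\max}]$. Let $\clip(z)=\max(-1,\min(1,z))$ and $\xi_{\max}=K\Lambda^{1+2\kappa}$.

\begin{alg}[Estimating mutual excitations]\label{alg:main}
For each pair $i<j$:
\begin{enumerate}
\item Accept $v\in\mathcal V$ if, for every $(u,\alpha)\in\mathcal U\times\mathcal A$,
\[
\sum_{\text{blocks}}\clip\big(\xi(v,u,\alpha)/\xi_{\max}\big)\le0 .
\]
\item Return any accepted $v$ as $(\widehat w_{ji},-\widehat w_{ij})$. Return zero if none is accepted.
\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:alg}
If $T=\Lambda^{11/4+5\kappa}$, then with probability $1-o(1)$ the output of Algorithm~\ref{alg:main} satisfies $|\widehat w_{ij}-w_{ij}|\le\Lambda^{-\kappa/2}$ for all $i\ne j$.
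\end{theorem}

Theorem~\ref{thm:upper} follows by choosing $\kappa$ with $11/4+5\kappa\le\gamma$.

\section{Analysis of Algorithm \ref{alg:main}}\label{sec:analysis}

The proof rests on two lemmas. The first bounds the rates and is proved in Appendix~\ref{app:max}.

\begin{lemma}\label{lem:max}
There is a constant $C_0$ such that $\p(\lambda_a(t)>C_0\log n)\le n^{-3}$ for all $a\in[n]$ and $t\ge0$.
\end{lemma}

The second describes a single block and is proved in Appendix~\ref{app:block}.

\begin{lemma}\label{lem:block}
Condition on a history up to the start of a block for which $\max_a\lambda_a(-\delta)\le C_0\Lambda$. Let $v\in\mathcal V$. For large $n$:
\begin{enumerate}
\item[(a)] If $|v-v^*|_1\le\Lambda^{-2}$, then $\E\xi\le-\frac12\Lambda^{-\kappa}\E Q$ for every $(u,\alpha)\in\mathcal U\times\mathcal A$.
\item[(b)] If $|v-v^*|_1\ge\Lambda^{-\kappa/2}$, then $\E\xi\ge\frac12\Lambda^{-\kappa}\E Q$ for some $(u,\alpha)\in\mathcal U\times\mathcal A$ that depends only on $v$ and $W$.
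\end{enumerate}
In both cases $\E\xi^2\prec K\Lambda\,\E Q$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
For all real $z$ we have $e^{\clip(z)}\le1+z+2z^2$. Take $z=\xi/\xi_{\max}$ in case (a) and $z=-\xi/\xi_{\max}$ in case (b). Under the conditioning of Lemma~\ref{lem:block}, and since $Q\ge1$,
\[
\E e^{\clip(z)}\le1-\frac{\E Q}{\xi_{\max}}\Big(\tfrac12\Lambda^{-\kappa}-\Lambda^{-2\kappa+o(1)}\Big)\le\exp\big(-c\Lambda^{-7/4-4\kappa}\big).
\]
In a block that starts with some rate above $C_0\Lambda$, replace $\clip(z)$ by $-1$. The last bound then holds for every history. By Lemma~\ref{lem:max}, with probability $1-o(1)$ no replacement is made.

Multiply the bounds over the $\lfloor T/2\delta\rfloor$ blocks and apply Markov's inequality. The sum of the modified variables is non-negative with probability at most $\exp(-c\Lambda^{1+\kappa})$. There are $n^2\Lambda^{O(1)}$ choices of $(i,j,v,u,\alpha)$, so a union bound applies. With probability $1-o(1)$, for every pair, the net point nearest to $v^*$ is accepted and every $v$ with $|v-v^*|_1\ge\Lambda^{-\kappa/2}$ is rejected.
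\end{proof}

\section{The lower bound}\label{sec:lower}

This section and Appendices \ref{app:expansion} and \ref{app:priors} are independent of the algorithm and have their own notation. Fix $\kappa\in(0,1/4]$ with $(1-\kappa)(11/4-2\kappa)>\gamma$, and set
\[
\Lambda=\lfloor\log^{1-\kappa}n\rfloor,\qquad \eps=\Lambda^{-1/2},\qquad \tau=\Lambda^{7/4-2\kappa}.
\]
We work with two nodes. Let $J$ be the $2\times2$ all-ones matrix, and for $\theta\in[0,1]$ let
\[
W_\theta=\tfrac1{16}(I+\theta J).
\]
The nodes are adjacent when $\theta=1$ and are not adjacent when $\theta=0$.

\subsection{An idealized epoch}

We first describe a pair that runs at rate about $\Lambda$ on $[0,\tau]$ in an environment $x:[0,\tau]\to\R^2$. Let $\varphi(t)=e^{-t}$ and $\psi(t)=2(e^{-t}-e^{-2t})$; both have integral $1$ over $(0,\infty)$. Convolutions $k*d\nu(t)=\int k(t-s)\,d\nu(s)$ run over $[0,t)$. Products and quotients of vectors are taken coordinatewise. Define
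\begin{equation}\label{eq:ideal}
d\nu=\eps(dN-\Lambda\,dt),\qquad G=1+\eps\,\psi*d\nu,\qquad y=W_\theta\,\varphi*d\nu+xG .
\end{equation}
Let $\sigma$ be the first time at which a coordinate of $\varphi*d\nu$ or $\psi*d\nu$ exceeds $\Lambda^{1/4}$ in absolute value. The \emph{idealized process} has rate $\Lambda(1+\eps y)$ up to time $\sigma$, and rate $\Lambda$ afterwards. If $\|x\|_\infty\le2\Lambda^{1/8}$, these rates lie in $[\Lambda/2,2\Lambda]$.

Let $f_\theta(x)$ be the density of this process with respect to Lebesgue measure on the event times. The next lemma, proved in Appendices \ref{app:expansion} and \ref{app:priors}, says that random environments can hide the edge for a whole epoch.

\begin{lemma}\label{lem:epoch}
There are random $C^1$ functions $x_0,x_1$ with $\|x_\theta\|_\infty\prec1$ and $\|x_\theta'\|_\infty\prec\Lambda^{1/2-\kappa}$ such that the mixtures $p_\theta=\E f_\theta(x_\theta)$ satisfy $\|p_0-p_1\|_1=o(1)$. Moreover, under each $p_\theta$, with probability $1-o(1)$ all coordinates of $\varphi*d\nu$ and $\psi*d\nu$ are at most $\Lambda^{\kappa/8}$ in absolute value on $[0,\tau]$. In particular, the process is then not stopped.
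\end{lemma}

\subsection{Proof of Theorem \ref{thm:lower}}

Condition $x_\theta$ on the event that $\|x_\theta\|_\infty\le\Lambda^{\kappa/4}$ and $\eps\|x_\theta'\|_\infty\le\Lambda^{-\kappa/2}$. This event has probability $1-o(1)$, so the conclusions of Lemma~\ref{lem:epoch} still hold.

\emph{Admissible processes.} Let $\theta\in\{0,1\}$. Starting at $t_0=2+\lceil\log\Lambda\rceil$, place $\Lambda$ consecutive epochs of length $\tau$. Their total length exceeds $T$. On each epoch take an independent copy of $x_\theta$ and multiply it by a fixed smooth taper. The taper has values in $[0,1]$ and bounded derivative, vanishes near the endpoints, and equals $1$ at distance at least $1$ from them. Call the resulting function $\bar x$, and set it to zero outside the epochs.

Use the weights $W_\theta$, the baselines $\mu_a=1$, and the kernels $\phi_{12}(t,s)=\phi_{21}(t,s)=e^{-(t-s)}$ and
\begin{equation}\label{eq:kernel}
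\phi_{aa}(t,s)=c(s)+(1-c(s))e^{-(t-s)}+\frac{\eps\,\bar x_a(t)}{w_{aa}}\,\psi(t-s).
\end{equation}
Here $c(s)$ equals $c_\theta$ on $[0,1]$, decreases linearly to $0$ on $[1,2]$, and vanishes afterwards. The level $c_\theta\in(0,1/2]$ is defined by
\begin{equation}\label{eq:level}
1+32\Lambda w_{aa}c_\theta=\Lambda\Big(1-\frac{1+2\theta}{16}\Big).
\end{equation}
The last term of \eqref{eq:kernel} and its $t$-derivative are $o(1)e^{-(t-s)}$. Hence $\phi_{aa}$ is positive and decreasing, $|\partial_t\phi_{aa}|\le2\phi_{aa}$, and $\int_0^t\phi_{aa}(t,s)\,ds\le2$. The sums in Assumption~\ref{as:stab} are at most $5/16$. Every realization of $\bar x$ therefore gives a process that satisfies the assumptions with the stated constants.

Let $P_\theta$ be the density of this process up to the end of the last epoch, averaged over $\bar x$. We claim that
\begin{equation}\label{eq:overlap}
\int\min(P_0,P_1)\ge n^{-o(1)}.
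\end{equation}
Call a history up to a time $t\ge t_0$ \emph{good} if each node has exactly $32\Lambda$ events in $[0,1]$ and none in $(1,2]$, and if
\[
\Big|\int_0^te^{-k(t-s)}\,dN_a(s)-\frac\Lambda k\Big|\le\Lambda^{1/2+\kappa/4}\qquad\text{for }a,k\in\{1,2\}.
\]

\emph{Reaching a good history.} Consider the histories that have the required counts on $[0,2]$, and exactly one event per node in each consecutive cell of length $1/\Lambda$ in $(2,t_0]$. They are good at time $t_0$, since the displayed difference is $O(1)$. Along such a history the rates lie in $[1,C\Lambda]$, so both densities are at least $e^{-C\Lambda\log\Lambda}$. The Lebesgue measure of this set of histories is $((32\Lambda)!)^{-2}\Lambda^{-2\Lambda\lceil\log\Lambda\rceil}$. The integral over it of the smaller density is thus at least $e^{-C\Lambda\log^2\Lambda}$.

\emph{Crossing an epoch.} Fix a good history at the start of an epoch, and measure time $t$ from that point. By \eqref{eq:kernel} and \eqref{eq:level}, the rate in the epoch is
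\[
\Lambda+\sqrt\Lambda\,\big(W_\theta\,\varphi*d\nu+\bar xG\big)+O\big(\Lambda^{1/2+\kappa/4}e^{-t}\big).
\]
Up to time $\sigma$, it differs from the idealized rate by at most $C\Lambda^{1/2+\kappa/4}(e^{-t}+\mathbf 1_{t\ge\tau-1})$.

Let $q_\theta$ be the conditional density of the epoch, averaged over its environment. Let $q_\theta'$ be the same density when the rate is set to $\Lambda$ after $\sigma$. The two agree on configurations that are not stopped. The divergence bound \eqref{eq:kl} and convexity give $\mathrm{KL}(p_\theta\|q_\theta')\le C\Lambda^{\kappa/2}$. Since $\int p\,(\log(p/q))_+\le\mathrm{KL}(p\|q)+1$, Markov's inequality shows that $q_\theta'\ge e^{-\Lambda^\kappa/2}p_\theta$ with $p_\theta$-probability $1-o(1)$.

By Lemma~\ref{lem:epoch}, with $p_\theta$-probability $1-o(1)$ the process is not stopped and the history is again good at the end of the epoch. Also $\int\min(p_0,p_1)=1-o(1)$. It follows that
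\[
\int_{\text{good at the end}}\min(q_0,q_1)\ge(1-o(1))e^{-\Lambda^\kappa/2}\ge e^{-\Lambda^\kappa}.
\]

\emph{Combining epochs and pairs.} Given the past events, the rate at time $t$ depends on the environment only through $\bar x(t)$. The environments of different epochs are independent. So $P_\theta$ is the density on $[0,t_0]$ times the product of the conditional densities $q_\theta$. Integrating one epoch at a time gives
\[
\int\min(P_0,P_1)\ge\exp\big(-C\Lambda\log^2\Lambda-\Lambda^{1+\kappa}\big).
\]
This proves \eqref{eq:overlap}, because $\Lambda^{1+\kappa}\le\log^{1-\kappa^2}n$.

Finally, form $\lfloor n/2\rfloor$ independent pairs, each with its own uniformly random $\theta\in\{0,1\}$ and its own environment. If $n$ is odd, add an isolated node with self-weight $1/16$ and kernel $e^{-(t-s)}$. Recovering $G^*$ means guessing every $\theta$. By independence, the best possible success probability is
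\[
\Big(1-\tfrac12\int\min(P_0,P_1)\Big)^{\lfloor n/2\rfloor}\le\exp\big(-n^{1-o(1)}\big).
\]
This bounds an average over admissible processes. For each estimator, the bound therefore holds for at least one of them. \qed

\section{Conclusion}\label{sec:conclusion}

In the model of \cite{ms}, undirected recovery, directed recovery and consistent estimation of the mutual excitation weights all have the optimal exponent $11/4$. Our results do not decide what happens at $\gamma=11/4$, and we have not optimized the accuracy of the weight estimates. The lower bound uses early events whose influence never dies out. It would be interesting to know how the exponent changes when this influence is required to decay slowly.

\begin{thebibliography}{99}
\bibitem{hawkes} A.~G. Hawkes, ``Spectra of some self-exciting and mutually exciting point processes,'' \emph{Biometrika}, vol.~58, 1971.
\bibitem{ms} E.~Mossel and A.~Sridhar, ``Detecting mutual excitations in non-stationary Hawkes processes,'' arXiv:2601.11717, 2026.
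\bibitem{link} J.~Linkerh\"agner, M.~Bortolasi, L.~Baldassari, M.~V. de~Hoop, and I.~Dokmani\'c, ``On minimal observation time for recovering latent Hawkes networks,'' arXiv:2605.08400, 2026.
\bibitem{hansen} N.~R. Hansen, P.~Reynaud-Bouret, and V.~Rivoirard, ``Lasso and probabilistic inequalities for multivariate point processes,'' \emph{Bernoulli}, vol.~21, 2015.
\bibitem{cai} B.~Cai, J.~Zhang, and Y.~Guan, ``Latent network structure learning from high-dimensional multivariate point processes,'' \emph{J. Amer. Statist. Assoc.}, vol.~119, 2024.
\bibitem{desantis} E.~De~Santis, A.~Galves, G.~Nappo, and M.~Piccioni, ``Estimating the interaction graph of stochastic neuronal dynamics by observing only pairs of neurons,'' arXiv:2106.07529, 2021.
\bibitem{jung} J.~Jung and K.~Lee, ``Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes,'' arXiv:2610.19428, 2026.
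\bibitem{giusti} C.~Giusti and D.~Lee, ``Iterated integrals and population time series analysis,'' arXiv:1811.03558, 2018.
\bibitem{catoni} O.~Catoni, ``Challenging the empirical mean and empirical variance: a deviation study,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~48, 2012.
\bibitem{robins} J.~Robins, E.~Tchetgen~Tchetgen, L.~Li, and A.~van~der~Vaart, ``Semiparametric minimax rates,'' \emph{Electron. J. Statist.}, vol.~3, 2009.
\bibitem{leblanc} T.~Leblanc, ``Exponential tail estimates for multitype Poisson branching processes and application to Hawkes processes,'' arXiv:2507.08462, 2025.
\bibitem{bremaud} P.~Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.
\bibitem{mr} C.~Marinelli and M.~R\"ockner, ``On maximal inequalities for purely discontinuous martingales in infinite dimensions,'' in \emph{S\'eminaire de Probabilit\'es XLVI}. Springer, 2014.
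\end{thebibliography}

\appendices

\section{Additional notation and standard facts}

Let $dM=dN-\lambda\,dt$. We use the following facts about point processes \cite{bremaud}. The density of a configuration is $\exp(-\int\sum_a\lambda_a)$ times the product of the rates just before the events. For bounded predictable $g$, the process $\exp(\int g\cdot dN-\int(e^g-1)\cdot\lambda\,dt)$ is a supermartingale. Two laws $P,P'$ with rates $\lambda,\lambda'$ satisfy
\begin{equation}\label{eq:kl}
\mathrm{KL}(P\|P')\le\E_P\int\sum_a\frac{(\lambda_a-\lambda_a')^2}{\lambda_a'}\,dt .
\end{equation}
For predictable $g$ and $p\ge2$, we have the moment inequality \cite{mr}
\begin{equation}\label{eq:bdg}
\E\Big|\int g\cdot dM\Big|^p\le C_p\,\E\Big(\int\sum_ag_a^2\lambda_a\,dt\Big)^{p/2}+C_p\,\E\int\sum_a|g_a|^p\lambda_a\,dt .
\end{equation}

We also use Gaussian integration by parts and Gaussian interpolation. The latter says that if $\zeta_\theta$ is Gaussian with mean $m_\theta$ and covariance $C_\theta$, and $\Psi$ is smooth with bounded derivatives, then
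\begin{equation}\label{eq:gauss}
\partial_\theta\,\E\Psi(\zeta_\theta)=\E\Big[D\Psi(\zeta_\theta)[\partial_\theta m_\theta]+\tfrac12D^2\Psi(\zeta_\theta)[\partial_\theta C_\theta]\Big].
\end{equation}

\section{Preliminary results}

In Appendices B--D we use the right-continuous version of $\lambda$. Let $H(t,s)=(w_{ab}\phi_{ab}(t,s))_{a,b}$, and let $R$ be the sum of the iterated Volterra kernels of $H$. Solving the linear equation satisfied by $\lambda-\E_t\lambda$ gives
\begin{equation}\label{eq:rep}
\lambda(s)=\E_t\lambda(s)+\int_t^sR(s,x)\,dM(x),\qquad s\ge t.
\end{equation}
Since $e^{-L(s-x)}\le\phi_{ab}(s,x)\le1$, we have $e^{-L(s-x)}W\le R(s,x)\le We^{(s-x)W}$. Therefore, for $0\le s-x\le1$,
\begin{equation}\label{eq:R}
0\le R(s,x)\le e^{2W},\qquad |R(s,x)-W|\le C(s-x)e^{2W}.
\end{equation}
The row sums of $W$ are at most $dw_{\max}$, so those of $e^{cW}$ are bounded for each fixed $c$.

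By Assumption~\ref{as:smooth}, the function $\bar\lambda=\E_t\lambda$ satisfies $|\bar\lambda'-W\bar\lambda|\le L\bar\lambda$ after time $t$. Consequently, for $0\le x\le1$,
\begin{equation}\label{eq:mean}
e^{-Lx}e^{xW}\lambda(t)\le\bar\lambda(t+x)\le e^{Lx}e^{xW}\lambda(t),\qquad |\bar\lambda'(t+x)|\le Ce^{2W}\lambda(t).
\end{equation}

The next lemma shows that a single number describes the activity of a node throughout a block.

\begin{lemma}\label{lem:scale}
Condition as in Lemma~\ref{lem:block}, and let $\ell_a=(e^W\lambda(-\delta))_a\in[\mu_{\min},C\Lambda]$. Let $-\delta\le t\le s\le s'\le\delta$.
\begin{enumerate}
\item[(i)] For each fixed $c\ge0$, we have $(e^{cW}\lambda(t))_a\prec\ell_a$.
\item[(ii)] If $X$ is $\lambda_a(s')$ or $N_a(s,s']$, then $\Var_tX\prec(s'-t)\ell_a$ and $X-\E_tX\prec1+\sqrt{(s'-t)\ell_a}$.
\item[(iii)] If $X$ is $\lambda_a(0)$ or $1+N_a(-\delta,0]$, then $1/X\prec1/\ell_a$.
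\end{enumerate}
\end{lemma}

\begin{proof}
Fix $c>0$. In the power series for $(e^{cW}\lambda(-\delta))_a$, the $k$th term is at most $C^{k+1}\Lambda/k!$. The terms with $k>2\log\Lambda/\log\log\Lambda$ thus sum to $o(1)$. For the other terms, $c^k=\Lambda^{o(1)}$. All terms are non-negative and the first is at least $\mu_{\min}$, so
\begin{equation}\label{eq:harnack}
(e^{cW}\lambda(-\delta))_a=\Lambda^{o(1)}\ell_a .
\end{equation}

(i) For $x\in[-\delta,t]$, let $\pi(x)$ be the $a$th row of $\rho\, e^{cW}e^{(t-x)(2W+LI)}$. Choose the constant $\rho>0$ so that all entries of $\pi W$ are at most $1$. Between events $\lambda'\le L\lambda$, and an event at $b$ increases $\pi\lambda$ by $(\pi W)_b$. The drift of $e^{\pi\lambda}$, divided by $e^{\pi\lambda}$, is therefore at most
\[
-\pi(2W+LI)\lambda+L\pi\lambda+\sum_b\big(e^{(\pi W)_b}-1\big)\lambda_b\le0 .
\]
Hence $\E e^{\pi(t)\lambda(t)}\le e^{\pi(-\delta)\lambda(-\delta)}$. So $\pi(t)\lambda(t)$ exceeds $\pi(-\delta)\lambda(-\delta)$ by an amount with an exponential tail, and \eqref{eq:harnack} gives (i).

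(ii) By \eqref{eq:rep} and \eqref{eq:R}, $X-\E_tX=\int_t^{s'}g\cdot dM$ with $0\le g_b\le C(e^{2W})_{ab}\le C$. The predictable variation is at most $C\int_t^{s'}(e^{2W}\lambda)_a\,dx\prec(s'-t)\ell_a$. Now apply the It\^o isometry and \eqref{eq:bdg}.

(iii) By \eqref{eq:mean} and \eqref{eq:harnack}, $\E X\ge\Lambda^{-o(1)}\ell_a$. Also $X\ge\min(1,\mu_{\min})$. Separating the cases $X\ge\E X/2$ and $X<\E X/2$, and using (ii), we get
\[
\frac{\E X}{X}\le2+C\,\frac{(X-\E X)^2}{\E X}\prec1 .\qedhere
\]
\end{proof}

\section{Bounding the rates: Proof of Lemma \ref{lem:max}}\label{app:max}

Fix $a$ and $t$. For a non-negative function $g:[0,t]\to\R^n$, let $\|g\|_1=\sum_b\int_0^tg_b$, and define
\[
(H^*g)_b(s)=\sum_l\int_s^tg_l(x)H_{lb}(x,s)\,dx .
\]
Then $\|H^*g\|_1\le(1-\eta)\|g\|_1$ by Assumption~\ref{as:stab}, and $\|H^*g\|_\infty\le w_{\max}\|g\|_1$.

Put $f_b(s)=\rho H_{ab}(t,s)$. A Neumann series gives a non-negative solution of $g=f+(1+\eta)H^*g$, with $\|g\|_1\le\rho/\eta^2$ and $\|g\|_\infty\le3\rho w_{\max}/\eta^2$. Choose the constant $\rho>0$ so that $\|g\|_\infty\le\eta$. Then $e^g-1\le(1+\eta)g$, and the definition of $\lambda$ gives
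\[
\int_0^tg\cdot dN-\int_0^t(e^g-1)\cdot\lambda\,ds\ \ge\ \int_0^tf\cdot dN-(1+\eta)\int_0^tg\cdot\mu\,ds\ \ge\ \rho\lambda_a(t)-C .
\]
The exponential of the left side has mean at most $1$. Hence $\E e^{\rho\lambda_a(t)}\le e^C$, and Markov's inequality proves the lemma. \qed

\section{Analysis of the block statistic: Proof of Lemma \ref{lem:block}}\label{app:block}

Let $\ell=\min(\ell_i,\ell_j)$. We begin with the signed areas.

\begin{lemma}\label{lem:area}
For $0\le k<K$,
\[
\E_{t_k}\Big[\frac{3\Delta_k}h-v^*\cdot N(t_k,t_{k+1}]\Big]\prec h\Lambda^{-2\kappa}\sqrt\ell,
\qquad \E_{t_k}\Delta_k^2\prec h^2\Lambda\ell .
\]
\end{lemma}

\begin{proof}
Write $t=t_k$ and $\bar\lambda=\E_t\lambda$. If the bin $A$ precedes the bin $A'$, then \eqref{eq:rep} gives
\[
\Cov_t\big(N_i(A),N_j(A')\big)=\int_A\int_{A'}\Big[\Cov_t\big(\lambda_i(s),\lambda_j(s')\big)+R_{ji}(s',s)\bar\lambda_i(s)\Big]ds'\,ds .
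\]
The covariance in the integrand is $O_\prec(h\sqrt{\ell_i\ell_j})$ by Lemma~\ref{lem:scale}(ii). By \eqref{eq:R} and \eqref{eq:mean}, both $R_{ji}(s',s)\bar\lambda_i(s)$ and $w_{ji}\bar\lambda_i(s)$ differ from $w_{ji}\lambda_i(t)$ by at most
\[
Ch\,(e^{2W})_{ji}\,(e^{2W}\lambda(t))_i\le Ch\min\big\{(e^{2W}\lambda(t))_i,\ (e^{4W}\lambda(t))_j\big\}\prec h\ell .
\]
The same bounds hold with $i$ and $j$ exchanged.

By \eqref{eq:mean}, the conditional mean counts of a node $a$ in adjacent bins differ by $O_\prec(h^2\ell_a)$. So \eqref{eq:area}, evaluated at the mean counts, is $O_\prec(h^4\ell_i\ell_j)$. Adding the covariances of the three determinants, with signs $+,+,-$, gives
\[
\E_t\Delta_k=h^2v^*\cdot\lambda(t)+O_\prec\big(h^4\ell_i\ell_j+h^3\sqrt{\ell_i\ell_j}\big).
\]
Also $\E_t[v^*\cdot N(t,t+3h]]=3h\,v^*\cdot\lambda(t)+O_\prec(h^2\ell)$. Since $\ell_i\ell_j\le C\Lambda\ell$ and $\ell\le C\Lambda$,
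\[
h^2\ell_i\ell_j+h\sqrt{\ell_i\ell_j}\le C\big(h^2\Lambda^{3/2}+h\Lambda^{1/2}\big)\sqrt\ell\le C\Lambda^{-2\kappa}\sqrt\ell .
\]
This proves the first claim.

For the second claim, $\Delta_k$ is a difference of two products $X_iX_j$, where $X_a$ is a difference of adjacent counts at node $a$. Suppose $\ell_i=\ell$; the other case is symmetric. Lemma~\ref{lem:scale}(ii) gives
\[
X_j\prec1+\sqrt{h\Lambda}+h^2\Lambda\prec\sqrt{h\Lambda},\qquad \E_tX_i^2\prec h\ell+h^4\ell^2\prec h\ell .
\]
Apply \eqref{eq:rule} to $X_j^2X_i^2$ and take $\E_t$.
\end{proof}

We now prove Lemma~\ref{lem:block}. Let $m=|u_i|\ell_i+|u_j|\ell_j\in[\ell,C\Lambda]$. Lemma~\ref{lem:scale} gives
\[
\widehat m\prec m,\qquad 1/\widehat m\prec1/m,\qquad Y_k\prec m,\qquad Q\prec\Lambda .
\]
In both cases of the lemma we can write $v^*-v=ru+O(\Lambda^{-2})$. In case (a), take $r=0$. In case (b), take $r=|v^*-v|_1$, and let $u\in\mathcal U$ be nearest to $(v^*-v)/r$. Writing $\nabla Y_k=Y_{k+1}-Y_k$, Lemma~\ref{lem:area} gives
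\begin{equation}\label{eq:D}
\E_{t_k}D_k=r\,\E_{t_k}\nabla Y_k+O_\prec\big(h\Lambda^{-2\kappa}\sqrt m\big),\qquad \E_{t_k}D_k\prec hm,\qquad \E_{t_k}D_k^2\prec\Lambda m .
\end{equation}
Since $|Z_k|\le|Y_k|+w_{\max}$, we have $\sum_kZ_k^2\le CK\widehat mQ$. By Cauchy--Schwarz, for any random variables $a_k$,
\begin{equation}\label{eq:cs}
\Big(\frac1{\widehat m}\sum_kZ_ka_k\Big)^2\le CQ\cdot\frac K{\widehat m}\sum_ka_k^2 .
\end{equation}

\emph{Step 1: the second moment.} Split $D_k$ into $\E_{t_k}D_k$ and a martingale difference. We bound the contributions to $\E\xi^2$ using \eqref{eq:rule} and \eqref{eq:D}. By \eqref{eq:cs}, the conditional means contribute $O_\prec(m\,\E Q)$. Since $Z_k/\widehat m$ is $\cF_{t_k}$-measurable, the martingale differences contribute at most
\[
CK\,\E\Big[Q\max_k\frac{\E_{t_k}D_k^2}{\widehat m}\Big]\prec K\Lambda\,\E Q .
\]
Finally, $\E Q^2\prec\Lambda\,\E Q$. Hence $\E\xi^2\prec K\Lambda\,\E Q$.

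\emph{Step 2: the mean.} By \eqref{eq:D} and \eqref{eq:cs},
\[
\E\xi=rS-\Lambda^{-\kappa}\E Q+O_\prec(\Lambda^{-2\kappa}\E Q),\qquad S:=\E\Big[\frac1{\widehat m}\sum_{k<K}Z_k\nabla Y_k\Big].
\]
This proves (a). In case (b) we have $r\ge\Lambda^{-\kappa/2}$, so it is enough to find $\alpha\in\mathcal A$ with
\begin{equation}\label{eq:signal}
S\ge\Lambda^{-o(1)}\E Q .
\end{equation}

Let $I_k=\int_0^{t_k}u\cdot\lambda\,dt$ and $\bar\lambda=\E_0\lambda$. Since $Z_k$ is $\cF_{t_k}$-measurable, we may replace $\nabla Y_k$ by $\nabla I_k$ in $S$. Write $Y_k=I_k+u\cdot M(0,t_k]$ and apply \eqref{eq:rep}. In the term containing $\alpha$, exchange the order of summation. This gives $\E_0\sum_kZ_k\nabla Y_k=S_1+S_2$, where
\begin{align*}
S_1&=\E_0\sum_{k<K}g_kI_k\nabla I_k,\\
S_2&=\sum_{k<K}g_k\int_{t_k}^{t_{k+1}}\!\!\int_0^{t_k}\sum_{a\in\{i,j\}}u_a\big((u^\top R(t,s))_a+\alpha\big)\bar\lambda_a(s)\,ds\,dt .
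\end{align*}

\emph{Step 3: the term $S_2$.} We claim that some $\alpha\in[-w_{\max},w_{\max}]$ satisfies
\[
u_a\big((u^\top W)_a+\alpha\big)\ge\tfrac12\wsep|u_a|\qquad\text{for }a=i,j .
\]
If $u_iu_j\ge0$, take $\alpha=\pm w_{\max}$ with the sign of $u$. If $u_i>0>u_j$, Assumption~\ref{as:sep} gives
\[
(u^\top W)_i-(u^\top W)_j=|u_i|(w_{ii}-w_{ij})+|u_j|(w_{jj}-w_{ji})\ge\wsep ,
\]
and we take $-\alpha$ to be the average of $(u^\top W)_i$ and $(u^\top W)_j$. The remaining case is symmetric.

Round $\alpha$ to $\mathcal A$. By \eqref{eq:R}, if $\delta$ is small enough, the claimed inequality still holds with $R(t,s)$ in place of $W$ and $\frac14$ in place of $\frac12$. Since $\bar\lambda_a(s)\ge e^{-L}\lambda_a(0)$, we obtain
\[
S_2\ge c\big(|u_i|\lambda_i(0)+|u_j|\lambda_j(0)\big).
\]
By Lemma~\ref{lem:scale}(iii), $\widehat m/S_2\prec1$. Jensen's inequality then gives $\E[S_2/\widehat m]\ge\Lambda^{-o(1)}$.

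\emph{Step 4: the term $S_1$.} Summation by parts gives
\[
S_1=\frac1{2K}\sum_{k=1}^K\E_0I_k^2-\frac12\sum_{k<K}g_k\,\E_0(\nabla I_k)^2 .
\]
Let $\bar I_k=\E_0I_k$ and $l=\lfloor K^{2/3}\rfloor$. By \eqref{eq:mean}, the second differences of $\bar I$ are $O_\prec(h^2m)$. For $k\le K/2$ we thus have
\[
\nabla\bar I_k=\frac{\bar I_{k+l}-\bar I_k}{l}+O_\prec(lh^2m),
\]
and for $k>K/2$ the same holds with the backward difference. Also $\Var_0\nabla I_k\prec h^2m$ by Lemma~\ref{lem:scale}(ii). Therefore
\[
\sum_{k<K}\E_0(\nabla I_k)^2\le\frac C{l^2}\sum_{k=1}^K\E_0I_k^2+O_\prec\big(Kl^2h^4m^2+Kh^2m\big).
\]
The error is $O_\prec(\Lambda^{-1/4}m)$, and $l^{-2}=o(1/K)$. Hence
\[
S_1\ge\frac1{4K}\sum_{k=1}^K\E_0I_k^2-O_\prec(\Lambda^{-1/4}m).
\]

Put $A=\E[\sum_kI_k^2/(K\widehat m)]$. Steps 3 and 4 show that $S\ge A/4+\Lambda^{-o(1)}$. On the other hand, $\E_0(Y_k-I_k)^2\prec m$, so $\E Q\le2A+\Lambda^{o(1)}$. Together these give \eqref{eq:signal}. \qed

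\section{Expansion of the idealized density}\label{app:expansion}

We return to the notation of Section~\ref{sec:lower}. The aim is to express a change in $\theta$ through derivatives in the environment $x$.

A \emph{$k$-point kernel} is a function $[0,\tau]^k\to(\R^2)^{\otimes k}$, and $\|\cdot\|_2$ is its $L^2$ norm. We identify two-point kernels with integral operators. For each configuration, the $k$th derivative of $f_\theta$ in $x$ is a symmetric finite measure, and $D^kf_\theta(x)[F]$ denotes its integral against a bounded kernel $F$.

An \emph{elementary function} is a bounded multiple of $e^{-a|t|}\mathbf 1_{t>0}$ or $e^{-a|t|}\mathbf 1_{t<0}$, with $a\in[1/2,2]$. A \emph{filter} is an operator on scalar or vector functions on $[0,\tau]$ whose entries are sums of $O(1)$ terms, each a bounded multiple of the identity or a convolution with an elementary function. Filters are bounded on $L^2$ and on each $C^m$, uniformly in $\tau$.

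Let $e_1,e_2$ be the coordinate vectors. We use two types of kernels:
\begin{align*}
\Gamma[k,Y](t,u)&=e_a\otimes\mathcal K\big(k(t-\cdot)Y(\cdot)\big)(u),\\
\Theta[k_1,k_2](t,s,u)&=k_1(t-s)\,k_2(u-s)\;e_a\otimes e_b\otimes e_c .
\end{align*}
Here $k,k_1,k_2,Y$ are scalar functions, and $\mathcal K$ is a filter from scalar to vector functions. The filter and the coordinates $a,b,c$ may differ from term to term. Integrating first in the lags gives
\begin{equation}\label{eq:norms}
\|\Gamma[k,Y]\|_2\le C\|k\|_{L^2(\R)}\|Y\|_2,\qquad \|\Theta[k_1,k_2]\|_2\le\sqrt\tau\,\|k_1\otimes k_2\|_{L^2(\R^2)} .
\end{equation}

For $t\ge0$, define the matrix functions
\[
P(t)=e^{-(I-W_\theta)t},\qquad R=W_\theta P,\qquad r=\tfrac1{16}JP,\qquad g=(2e^{-2\,\cdot})*P .
\]
Their entries are sums of $O(1)$ elementary functions that depend continuously on $\theta$. In particular, $r(t)=\frac1{16}Je^{-(15-2\theta)t/16}$. So $q(t,s):=r(|t-s|)$ is a stationary covariance, with spectral density $O((1+|\omega|)^{-2})$.

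\begin{lemma}\label{lem:pde}
Let $\|x\|_\infty<\Lambda^{1/8}$ and write $f=f_\theta(x)$. Then
\begin{equation}\label{eq:deriv}
\|D^kf[F]\|_1\le C_k\|F\|_2 .
\end{equation}
Moreover, up to an error of $L^1$ norm at most $C(1+\|x\|_\infty)^C\eps^2\sqrt\tau$,
\begin{equation}\label{eq:pde}
\partial_\theta f=Df[r*x]+\tfrac12D^2f[q]+\eps\big(Df[b(x)]+D^2f[\mathcal Sx]+D^3f[\Theta]\big).
\end{equation}
The coefficients depend continuously on $\theta$ and have the following form.
\begin{itemize}
\item $b(x)=b_0+b_2(x,x)$. The function $b_0$ and its derivatives are bounded, and $b_2$ is the symmetric bilinear map with $b_2(x,x)=r*(x\,(g*x))-(g*x)(r*x)$.
\item $\mathcal Sx$ is a sum of $O(1)$ kernels $\Gamma[k,Y]$, where $k$ is elementary and $Y$ is a filter applied to $x$.
\item $\Theta$ is a sum of $O(1)$ kernels $\Theta[k_1,k_2]$ with $k_1,k_2$ elementary.
\end{itemize}
\end{lemma}

\begin{proof}
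Define the martingale
\[
dB=\mathbf 1_{t\le\sigma}\frac{\eps G}{1+\eps y}\,dM .
\]
Its coordinates are orthogonal, with predictable variation at rate at most $G^2/(1+\eps y)\le2$. For a fixed configuration the rate is affine in $x$, while $G$ and $\sigma$ depend on neither $x$ nor $\theta$. Differentiating the product formula for the density therefore gives
\begin{equation}\label{eq:multiple}
D^kf[F]=f\int_{t_1,\dots,t_k\text{ distinct}}F(t_1,\dots,t_k)\cdot dB(t_1)\otimes\cdots\otimes dB(t_k).
\end{equation}
This integral is a sum of $k!$ iterated martingale integrals. Applying the It\^o isometry $k$ times to each of them proves \eqref{eq:deriv}. In the same way,
\begin{equation}\label{eq:score}
\partial_\theta f=f\int_0^\tau G^{-1}\big(\tfrac1{16}J\,\varphi*d\nu\big)\cdot dB .
\end{equation}

In the rest of the proof, all processes and measures are restricted to $t\le\sigma$. Write $O_x(a)$ for a process whose $L^p(\p)$ norm at each time is at most $C_p(1+\|x\|_\infty)^Ca$, for every $p$. By \eqref{eq:bdg} and Minkowski's inequality, if $k$ is elementary and $U=O_x(a)$ is predictable, then $k*(U\,dt)$, $k*(U\,dB)$ and $k*(\eps U\,dM)$ are all $O_x(a)$.

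We have $d\nu=y\,dt+\eps\,dM$ and $|xG|\le2\|x\|_\infty$, and the row sums of $W_\theta$ are at most $3/16$. Take $L^p(\p)$ norms in the definition \eqref{eq:ideal} of $y$, and then the supremum over time. The term containing $y$ on the right can be absorbed into the left side, which gives
\begin{equation}\label{eq:moments}
y,\quad\varphi*d\nu,\quad\psi*d\nu=O_x(1).
\end{equation}

Set
\[
dz=x\,dt+dB,\qquad d\tilde z=xG\,dt+(1+\eps y)G^{-1}dB .
\]
Then $d\nu=(W_\theta\,\varphi*d\nu)\,dt+d\tilde z$. Solving this linear equation and using $\psi=(2e^{-2\,\cdot})*\varphi$, we get
\[
\varphi*d\nu=P*d\tilde z,\qquad G=1+\eps\,g*d\tilde z,\qquad y=xG+R*d\tilde z .
\]
By \eqref{eq:moments}, $k*d\tilde z=k*dz+O_x(\eps)$ for elementary $k$. Hence $G=1+\eps\,g*dz+O_x(\eps^2)$ and $y=x+R*dz+O_x(\eps)$. Substituting these back into $d\tilde z$, the integrand in \eqref{eq:score} becomes
\[
G^{-1}(r*d\tilde z)=r*dz+\eps\,\mathcal E+O_x(\eps^2),
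\]
where
\[
\mathcal E=r*\big[x\,(g*dz)\,dt+\big(x+(R-g)*dz\big)\,dB\big]-(g*dz)(r*dz).
\]
By the It\^o isometry, the $O_x(\eps^2)$ term produces an error of the stated size. By \eqref{eq:multiple}, the term $r*dz$ produces $Df[r*x]+\frac12D^2f[q]$.

It remains to sort $\mathcal E$ by its degree in $B$. The part of degree zero is $b_2(x,x)$. The part of degree one is
\[
r*\big[x\,(g*dB)\,dt\big]+r*\big[(x+(R-g)*x)\,dB\big]-(g*x)(r*dB)-(r*x)(g*dB).
\]
After integration against $dB$, each term is a double integral whose kernel is a sum of kernels $\Gamma[k,Y]$. For the first term, $\mathcal K$ is convolution with time-reversed entries of $g$. For the others, $\mathcal K$ is multiplication by a coordinate vector. These kernels define $\mathcal Sx$.

The part of degree two is
\[
r*\big[((R-g)*dB)\,dB\big]-(g*dB)(r*dB).
\]
After integration against $dB$, the contribution of distinct times is a triple integral, whose kernel defines $\Theta$. The only other contribution comes from the diagonal of the last product. Its $a$th coordinate is $-\sum_b(g_{ab}r_{ab})*d[B_b]$, where
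\[
d[B_b]=\frac{G_b^2}{1+\eps y_b}\,dt+\frac{\eps G_b}{1+\eps y_b}\,dB_b .
\]
It therefore equals $b_{0,a}(t)+O_x(\eps)$, with $b_{0,a}(t)=-\sum_b\int_0^tg_{ab}r_{ab}\,ds$. Formula \eqref{eq:multiple} now gives \eqref{eq:pde}.
\end{proof}

We extend $f_\theta$ to all continuous $x$ by replacing $x$ with $\chi\circ x$. Here $\chi$ is smooth with bounded derivatives, is the identity on $[-\Lambda^{1/8},\Lambda^{1/8}]$, and satisfies $|\chi|\le2\Lambda^{1/8}$. For each configuration, the extension is smooth with bounded derivatives. Since the rates lie in $[\Lambda/2,2\Lambda]$, for every $x$ we have
\begin{equation}\label{eq:crude}
\|\partial_\theta f\|_1\le\Lambda^C,\qquad\|D^kf[F]\|_1\le\Lambda^{C_k}\|F\|_\infty .
\end{equation}

\section{Hiding an edge: Proof of Lemma \ref{lem:epoch}}\label{app:priors}

We construct random environments $x_\theta$, $0\le\theta\le1$, whose change in law cancels the right side of \eqref{eq:pde}. A Gaussian layer cancels the terms of order one. A second, conditionally Gaussian layer cancels the terms of order $\eps$. We often omit the index $\theta$.

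Set
\[
\Omega=\Lambda^{3/4-\kappa},\qquad\Omega_1=\sqrt\Omega .
\]
Let $k^\Omega$ be the function obtained from $k$ by deleting all frequencies $|\omega|>\Omega$. Define $q^\Omega$ in the same way; it is again a covariance. We say that $k$ \emph{has band $\Omega$} if $|\widehat k(\omega)|\le C(1+|\omega|)^{-1}\mathbf 1_{|\omega|\le\Omega}$. If $k$ is elementary, then $k^\Omega$ has band $\Omega$. Plancherel's theorem gives
\begin{equation}\label{eq:trunc}
\|k-k^\Omega\|_{L^2(\R)}\le C\Omega^{-1/2},\qquad\|q-q^\Omega\|_2\le C\sqrt\tau\,\Omega^{-3/2}.
\end{equation}

Let $A=A_\theta$ be the filter $AY=Y-W_\theta\,\varphi*Y$. Its inverse is the filter $x\mapsto x+R*x$, and
\begin{equation}\label{eq:A}
(\partial_\theta A)A^{-1}x=-r*x .
\end{equation}
We write $A^{-*}$ for the adjoint of $A^{-1}$.

\subsection*{The first layer}

Take the following three independent, centered Gaussian objects.
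\begin{itemize}
\item A stationary process $X:\R\to\R^2$ with independent coordinates, each of spectral density $(1+|\omega|)^{-1}\mathbf 1_{|\omega|\le\Omega_1}$.
\item A family $(V_\theta)_{0\le\theta\le1}$ of processes on $[0,\tau]$, with independent increments in $\theta$ and
\[
\Cov V_\theta=\int_\theta^1A_\vartheta^{-1}q_\vartheta^\Omega A_\vartheta^{-*}\,d\vartheta .
\]
\item A copy $(\widetilde V_\theta)$ of this family.
\end{itemize}
Define
\[
x^\circ=A(X+\widetilde V_0+V_\theta),\qquad U=A(X+\widetilde V_0+\widetilde V_\theta).
\]
The process $x^\circ$ will be the main part of $x_\theta$. The process $U$ is a substitute for it that does not involve $V$. Since $\Cov(\widetilde V_\theta,\widetilde V_0)=\Cov V_\theta$,
\begin{equation}\label{eq:orth}
\Cov(x^\circ-U,\,x^\circ)=0 .
\end{equation}

Call a process $Y$ in the Gaussian span of the first layer \emph{tame} if its covariance operator has norm $O(1)$ and $Y^{(m)}(t)\prec\Omega^m$ for $m=0,1,2$. The processes $X$, $V_\theta$ and $\widetilde V_\theta$ are tame, and their first derivatives are in fact $O_\prec(\sqrt\Omega)$. Filters preserve these properties. The inequality
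\begin{equation}\label{eq:sobolev}
\|Y\|_\infty^p\le\int_0^\tau\big(|Y|^p+p|Y|^{p-1}|Y'|\big)\,dt,
\end{equation}
with $p$ large, shows that $\|Y\|_\infty\prec1$ for tame $Y$. Testing against a function of unit $L^2$ norm shows that, for tame $Y$ and any random variable $Z$,
\begin{equation}\label{eq:cov}
\|\Cov(Z,Y(\cdot))\|_2^2\le C\Var Z .
\end{equation}

\emph{Dual processes.} Let $k$ have band $\Omega_1$, and fix a coordinate $c$. We claim that there is a tame scalar process $Y$, linear in $X$, such that
\begin{equation}\label{eq:dual}
\int_0^\tau\!\!\int_0^\tau\big|\Cov(Y(s),x^\circ(u))-k(u-s)e_c\big|^2\,ds\,du\le C .
\end{equation}
To see this, let $X^\sharp(u)=X(u)-W_\theta\int_{-\infty}^u\varphi(u-s)X(s)\,ds$. This process is stationary. Since $\|W_\theta\widehat\varphi(\omega)\|\le3/16$, its spectral density matrix is comparable to $(1+|\omega|)^{-1}I$ on $|\omega|\le\Omega_1$. A bounded Fourier multiplier applied to $X^\sharp$ therefore gives a tame $Y$ with $\Cov(Y(s),X^\sharp(u))=k(u-s)e_c$. Finally,
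\[
AX(u)-X^\sharp(u)=e^{-u}W_\theta\int_{-\infty}^0e^sX(s)\,ds,
\]
and the last integral has bounded variance. So \eqref{eq:dual} follows from \eqref{eq:cov}. We call $Y$ the \emph{dual} of $k$.

\subsection*{The second layer}

In each term of $\Theta$, replace $k_1\otimes k_2$ by
\[
k_1^\Omega\otimes k_2^{\Omega_1}+k_1^{\Omega_1}\otimes\big(k_2^\Omega-k_2^{\Omega_1}\big).
\]
This deletes the pairs of frequencies for which one modulus exceeds $\Omega$ or both exceed $\Omega_1$. The deleted part has squared $L^2(\R^2)$ norm $O(\Omega^{-1}+\Omega_1^{-2})=O(\Omega^{-1})$. In the second summand, exchange the first and third arguments of the kernel, which does not affect $D^3f$. We obtain a sum $\Theta'$ of kernels $\Theta[k_1,k_2]$ in which $k_1$ has band $\Omega$ and $k_2$ has band $\Omega_1$. By \eqref{eq:deriv}, for $\|x\|_\infty<\Lambda^{1/8}$,
\begin{equation}\label{eq:cubic}
\|D^3f[\Theta]-D^3f[\Theta']\|_1\le C\sqrt{\tau/\Omega}.
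\end{equation}

For each term of $\Theta'$, let $Y$ be the dual of $k_2$, and form the kernel
\[
\Gamma[k_1,Y](t,s)=k_1(t-s)Y(s)\,e_a\otimes e_b .
\]
Let $F'$ be the sum of these kernels. Let $\mathcal S^\Omega$ be $\mathcal S$ with each $\Gamma[k,\cdot]$ replaced by $\Gamma[k^\Omega,\cdot]$. Put
\[
F=\mathcal S^\Omega U+F',\qquad\tilde b=b(U)+\E\big[b(x^\circ)-b(U)\big].
\]
Both are functions of $(X,\widetilde V)$. The kernel $F$ is a sum of $O(1)$ terms $\Gamma[k,Y]$, where $k$ has band $\Omega$ and $Y$ is tame.

We now realize $F$ as a difference of covariances. For each term $\Gamma[k,Y]$, take a new stationary Gaussian pair $(Z,\widetilde Z)$ in which both processes have spectral density $|\widehat k|$ and $\Cov(Z(t),\widetilde Z(s))=k(t-s)$. Such a pair exists because its spectral matrix is positive semidefinite. Let $\Sigma^\pm$ be the sum, over all terms, of the covariance of
\begin{equation}\label{eq:noise}
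e_aZ\pm\mathcal K(Y\widetilde Z)
\end{equation}
given the first layer. The cross-covariance of the two summands is $\Gamma[k,Y]$. Hence $\Sigma^+-\Sigma^-=2(F+F^*)$.

Define
\[
\beta_\theta=-\int_0^\theta A_\vartheta^{-1}\tilde b_\vartheta\,d\vartheta,\qquad
\Sigma_\theta=\frac12\int_0^\theta A_\vartheta^{-1}\Sigma_\vartheta^-A_\vartheta^{-*}\,d\vartheta+\frac12\int_\theta^1A_\vartheta^{-1}\Sigma_\vartheta^+A_\vartheta^{-*}\,d\vartheta .
\]
Given the first layer, let $\zeta_\theta$ be Gaussian with mean $\eps\beta_\theta$ and covariance $\eps\Sigma_\theta$. The environment is
\[
x_\theta=x^\circ+A\zeta_\theta .
\]

\subsection*{Size of the environment}

For $m=0,1,2$, the $m$th derivatives of $\tilde b$ and of the processes \eqref{eq:noise} are $O_\prec(\Omega^m)$. So $\zeta^{(m)}(t)\prec\sqrt\eps\,\Omega^m$. By \eqref{eq:sobolev},
\[
\|\zeta\|_\infty\prec\sqrt\eps,\qquad\|x_\theta\|_\infty\prec1,\qquad\|x_\theta'\|_\infty\prec\sqrt\Omega+\sqrt\eps\,\Omega\le2\Lambda^{1/2-\kappa}.
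\]
These are the bounds required in Lemma~\ref{lem:epoch}.

Under $p_\theta$, \eqref{eq:moments} now shows that the convolutions of $\varphi$ and $\psi$ with the stopped measure $d\nu$ are $O_\prec(1)$ on a grid of mesh $1/\Lambda$. Between grid points they change by at most $C\eps(1+N')$. Here $N'$ is the number of events in the cell, which is dominated by a Poisson variable of mean $4$. Their suprema are therefore $O_\prec(1)$. They would reach $\Lambda^{1/4}$ if the process were stopped, so this proves the second assertion of the lemma.

The event $\|x_\theta\|_\infty\ge\Lambda^{1/8}$ has probability smaller than any power of $1/\Lambda$. All kernels below have supremum norm $O_\prec(\Lambda^C)$. By \eqref{eq:crude}, this event contributes a negligible amount to every expectation below. We may therefore use \eqref{eq:deriv}, \eqref{eq:pde} and \eqref{eq:cubic} at $x=x_\theta$.

\subsection*{Integration by parts}

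From now on, derivatives of $f$ are evaluated at $x=x_\theta$, expectations are over the environment, and errors are measured in $L^1$.

\begin{lemma}\label{lem:stein}
Let $\cL$ be one of the linear maps $\mathcal S$, $\Gamma[k_1,\cdot]$ with $k_1$ of band $\Omega$, or $b_2(\widetilde Y,\cdot)$ with $\widetilde Y$ tame. Let $k\in\{1,2\}$ be the number of arguments of the kernels that it produces. Then, for tame $Y$,
\begin{align}
\E D^kf\big[\cL Y-\E\cL Y\big]&=\E D^{k+1}f\big[(\cL\otimes I)\Cov(Y,x^\circ)\big]+O_\prec(\eps\sqrt\tau),\label{eq:stein1}\\
\E D^kf\big[\cL A\zeta\big]&=O_\prec(\eps\sqrt\tau).\label{eq:stein2}
\end{align}
\end{lemma}

\begin{proof}
In each case, the operator norm of $\cL$ on $L^2$ is $O_\prec(1)$. Up to filters, $\Sigma^\pm$ is a sum of kernels of the forms
\begin{equation}\label{eq:forms}
\varrho(t-s),\qquad\varrho(t-s)Y_1(s),\qquad Y_1(t)\varrho(t-s)Y_1(s),
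\end{equation}
and their transposes, where $\|\varrho\|_{L^2(\R)}\le C$ and $Y_1$ is tame. Hence $\|\Sigma_\theta\|_2\prec\sqrt\tau$. Similarly, $\|\beta_\theta\|_2\prec\sqrt\tau$.

Condition on the first layer and integrate by parts in $\zeta$. The left side of \eqref{eq:stein2} becomes
\[
\eps\,\E D^kf[\cL A\beta]+\eps\,\E D^{k+1}f\big[(\cL\otimes I)(A\Sigma A^*)\big].
\]
Thus \eqref{eq:stein2} follows from \eqref{eq:deriv}.

For \eqref{eq:stein1}, expand the first layer in independent standard Gaussian variables $\xi_l$, and write $Y=\sum_l\xi_lh_l$. For each time $s$ and each coordinate of $Y$, let $\partial^s=\sum_lh_l(s)\,\partial/\partial\xi_l$. This derivation sends a tame process $Y_1$ to $\Cov(Y(s),Y_1(\cdot))$, whose $L^2$ norm is $O_\prec(1)$ by \eqref{eq:cov}. Apply the product rule to \eqref{eq:forms} and to $b_2(U,U)$, and bound the undifferentiated factor in supremum norm. This gives, uniformly in $s$,
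\begin{equation}\label{eq:local}
\|\partial^s\Sigma_\theta\|_2\prec1,\qquad\|\partial^s\beta_\theta\|_2\prec1 .
\end{equation}
Let $\E'$ denote expectation given the first layer. By \eqref{eq:gauss},
\[
\partial^s\,\E'D^kf[\,\cdot\,]=\E'D^{k+1}f\big[\,\cdot\otimes(\partial^sx^\circ+\eps A\,\partial^s\beta)\big]+\frac\eps2\,\E'D^{k+2}f\big[\,\cdot\otimes A(\partial^s\Sigma)A^*\big].
\]
Now integrate by parts in each $\xi_l$ in the identity
\[
\E D^kf[\cL Y]=\sum_l\E\big[\xi_l\,\E'D^kf[\cL h_l]\big].
\]
The map $\cL$ is either deterministic or linear in the first layer. So the terms in which the derivative falls on $\cL$ add up to $\E D^kf[\E\cL Y]$. The terms containing $\partial^sx^\circ=\Cov(Y(s),x^\circ)$ give the main term of \eqref{eq:stein1}. The remaining kernels are obtained by applying $\eps\cL$, in the variable $s$, to $A\,\partial^s\beta$ and to $\frac12A(\partial^s\Sigma)A^*$. By \eqref{eq:local}, their $L^2$ norms are $O_\prec(\eps\sqrt\tau)$. An application of \eqref{eq:deriv} completes the proof.
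\end{proof}

\subsection*{The cancellation}

Given $(X,\widetilde V)$, the process $A^{-1}x_\theta=X+\widetilde V_0+V_\theta+\zeta_\theta$ is Gaussian. This is where we use that $\beta$ and $\Sigma$ do not depend on $V$. The $\theta$-derivatives of its mean and covariance are
\[
-\eps A^{-1}\tilde b\qquad\text{and}\qquad-A^{-1}\big(q^\Omega+\eps(F+F^*)\big)A^{-*}.
\]
By \eqref{eq:gauss} and \eqref{eq:A},
\[
\partial_\theta p_\theta=\E\Big[\partial_\theta f-Df[r*x]-\tfrac12D^2f[q^\Omega]-\eps Df[\tilde b]-\eps D^2f[F]\Big].
\]
Substituting \eqref{eq:pde} gives
\[
\partial_\theta p_\theta=\tfrac12\E D^2f[q-q^\Omega]+\eps(E_1+E_2+E_3)+O_\prec(\eps^2\sqrt\tau),
\]
where
\[
E_1=\E Df[b(x)-\tilde b],\qquad E_2=\E D^2f[\mathcal Sx-\mathcal S^\Omega U],\qquad E_3=\E D^3f[\Theta]-\E D^2f[F'] .
\]

Let $\Xi=x^\circ-U$. By \eqref{eq:orth}, the main term of \eqref{eq:stein1} vanishes when $Y=\Xi$. For $E_1$, write
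\[
b(x)-\tilde b=\big[b_2(x^\circ+U,\Xi)-\E\,b_2(x^\circ+U,\Xi)\big]+2b_2(x^\circ,A\zeta)+b_2(A\zeta,A\zeta).
\]
Apply \eqref{eq:stein1} to the first term and \eqref{eq:stein2} to the second. The third has supremum norm $O_\prec(\eps)$. Thus $E_1=O_\prec(\eps\sqrt\tau)$.

For $E_2$, write
\[
\mathcal Sx-\mathcal S^\Omega U=\mathcal S\Xi+\mathcal SA\zeta+(\mathcal S-\mathcal S^\Omega)U .
\]
Lemma~\ref{lem:stein} handles the first two terms, and \eqref{eq:norms} and \eqref{eq:trunc} handle the third. Thus $E_2=O_\prec(\eps\sqrt\tau+\sqrt{\tau/\Omega})$.

For $E_3$, apply \eqref{eq:stein1} to each term $\Gamma[k_1,Y]$ of $F'$. By \eqref{eq:dual}, the resulting three-point kernel is $\Theta[k_1,k_2]$, up to an error of $L^2$ norm $O(1)$. Hence $\E D^2f[F']=\E D^3f[\Theta']+O_\prec(1+\eps\sqrt\tau)$. Together with \eqref{eq:cubic}, this gives $E_3=O_\prec(1+\eps\sqrt\tau+\sqrt{\tau/\Omega})$.

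Collecting these bounds and using \eqref{eq:trunc}, we obtain, uniformly in $\theta$,
\begin{align*}
\|\partial_\theta p_\theta\|_1&\prec\sqrt\tau\,\Omega^{-3/2}+\eps\sqrt{\tau/\Omega}+\eps^2\sqrt\tau+\eps\\
&=\Lambda^{-1/4+\kappa/2}+\Lambda^{-\kappa/2}+\Lambda^{-1/8-\kappa}+\Lambda^{-1/2}.
\end{align*}
Integrating over $\theta\in[0,1]$ gives $\|p_0-p_1\|_1\le\Lambda^{-\kappa/2+o(1)}=o(1)$. This proves Lemma~\ref{lem:epoch}. \qed

\end{document}
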